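\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\tp}{{}^t\!}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\bf A short proof of a second order controllability condition
for symmetric systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a driftless system with controls in the unit ball, whose vector fields
are all tangent at a point to a level set of a function $u$. Soravia proved that
the corresponding sublevel set is small time locally attainable at that point,
with at most one switch, whenever the matrix of second derivatives of $u$ along
the fields is not symmetric or has a negative eigenvalue. We give a shorter
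proof, valid for $C^1$ fields and $u\in C^2$. The quadratic form that governs
trajectories with one switch vanishes on pairs of opposite controls. Computing
its gradient at those pairs gives both the theorem and the description of the
minimizing controls as an eigenvector. This replaces the singular vector
construction and the case analysis of the original argument.
\end{abstract}

\section{Introduction}

Let $\sigma\in C^1(\R^n;\R^{n\times m})$ have columns
$\sigma_1,\dots,\sigma_m$, and let
\begin{equation}\label{eqsys}
\dot x_s=\sigma(x_s)\alpha_s,\qquad x_0\in\R^n,
\end{equation}
be the associated symmetric system. Controls $\alpha$ are piecewise continuous,
with values in the closed unit ball $B$ of $\R^m$. Fix $u\in C^2(\R^n)$ and
$\bar x\in\R^n$. The target is ${\bf T}=\{x:u(x)\le u(\bar x)\}$, and $T(x)$ is
the infimum of the times needed to reach it from $x$. The target is \emph{small
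time locally attainable} (STLA) at $\bar x$ if $T(x)\to0$ as $x\to\bar x$.

If some $\sigma_i\cdot\nabla u(\bar x)$ is nonzero, a constant control is enough.
We are interested in the case where they all vanish, so that the second
derivatives
\[
S_{ij}=\sigma_i\cdot\nabla(\sigma_j\cdot\nabla u)
\]
come into play. The matrix $S(\bar x)$ fails to be symmetric exactly when some
Lie bracket $[\sigma_i,\sigma_j]$ is transversal to the level set at $\bar x$.
The classical commutator trajectory then enters the target with three switches.
Soravia \cite[Theorem 4.2]{so1} showed that one switch is enough. More precisely,
for $\sigma\in C^2$ and $u\in C^3$, if $S(\bar x)$ is not symmetric or has a
negative eigenvalue, then a symmetric $2m\times2m$ matrix $K$ built from
$S(\bar x)$ has a negative eigenvalue, and the target is STLA at $\bar x$. The
two halves of a suitable eigenvector are the control values to be used, and
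$T(x)\le C|x-\bar x|^{1/2}$ near $\bar x$.

The central step is the passage from $S$ to $K$. The only proof of it that we
know is the one in \cite{so1}, whose construction is used again in
\cite[Remark 2.4]{so3}. It treats symmetric $S$ separately. Otherwise it builds
two controls from an eigenvector of $\tp SS$. This can fail, and a
diagonalization argument shows that it does not fail for every eigenvector. A
further computation shows that the two halves of the relevant eigenvector of $K$
have the same length.

In this paper all of that is replaced by one observation. Following a vector
field and then its opposite brings the state back to where it started, so the
quadratic form of $K$ vanishes at every pair $(c,-c)$. If the form is
nonnegative, these pairs are minimum points and its gradient vanishes there. But
that gradient is given by the skew part of $S$ applied to $c$, so $S$ is
symmetric. The same formula for the gradient gives the equality of the two
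lengths in one line. On the analytic side we differentiate $u$ twice along a
trajectory. We need neither an expansion of the trajectory nor Lie brackets, and
$\sigma\in C^1$, $u\in C^2$ suffice. The proof uses no result from the literature
on controllability, and it does not depend on the remarks and examples below.

First order attainability conditions go back to Petrov \cite{pe}; see \cite{bcd}
for their role in the regularity of $T$. Higher order conditions for targets
other than a point are studied in \cite{so0,kq,ma}. The results of \cite{so1}
were extended to general nonlinear systems in \cite{so2} and to higher order in
\cite{so3}, and necessary conditions are proved in \cite{bfs,so2}. Our
contribution is the argument of Section~\ref{secK}; the analytic part is
standard. Lemma~\ref{lemid} is the beginning of the Chen--Fliess expansion
\cite{fl}, and a direct expansion of $u$ along trajectories with one switch, at
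the same regularity, is in \cite[Lemma 2.3]{so3}. The principle that a degenerate
nonnegative second variation forces a skew matrix to vanish is familiar from
Goh's condition \cite{go}.

We write $\tp A$ for the transpose of a matrix and $\|A\|$ for its operator norm.
For square $A$ we set $A^*=\frac12(A+\tp A)$ and $A^e=\frac12(A-\tp A)$. The
closed ball with center $x$ and radius $R$ is $B_R(x)$. The matrices $S$ and $K$
are those of \cite{so1}.

\section{Preliminaries}

\subsection{Derivatives along the vector fields}

Define
\[
p=\tp\sigma\,\nabla u\in C^1(\R^n;\R^m),\qquad
S=\tp\,(Dp\;\sigma)\in C(\R^n;\R^{m\times m}),
\]
where $Dp$ is the Jacobian matrix of $p$. Thus $p_j=\sigma_j\cdot\nabla u$ and
$S_{ij}=\sigma_i\cdot\nabla p_j$, as in the introduction. The tangency condition
is $p(\bar x)=0$.

\subsection{An identity along trajectories}

\begin{lemma}\label{lemid}
Every trajectory of \eqref{eqsys} on $[0,\tau]$ satisfies
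\begin{equation}\label{eqid}
u(x_\tau)-u(x_0)=p(x_0)\cdot\int_0^\tau\alpha_s\,ds
+\int_0^\tau\!\!\int_0^s S(x_r)\alpha_s\cdot\alpha_r\,dr\,ds .
\end{equation}
\end{lemma}

\begin{proof}
By the chain rule, $\frac{d}{ds}u(x_s)=p(x_s)\cdot\alpha_s$ and
$\frac{d}{dr}p(x_r)=\tp S(x_r)\alpha_r$, except at the jumps of $\alpha$.
Integrate the second equation over $[0,s]$, substitute in the first, and
integrate over $[0,\tau]$.
\end{proof}

\section{Symmetric systems with one switch}

From now on $S$ without an argument means $S(\bar x)$. Set
\[
K=\begin{pmatrix}S^*&\tp S\\ S&S^*\end{pmatrix},\qquad
h(a_1,a_2)=K\binom{a_1}{a_2}\cdot\binom{a_1}{a_2}
=Sa_1\cdot a_1+2Sa_1\cdot a_2+Sa_2\cdot a_2 .
\]
The matrix $K$ is symmetric. Given $a_1,a_2\in B$ and $t>0$, we use the control
\begin{equation}\label{eqswitch}
\alpha_s=a_2\ \text{ for } 0\le s<t,\qquad
\alpha_s=a_1\ \text{ for } t\le s\le 2t .
\end{equation}

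\begin{prop}\label{propest}
Every trajectory of \eqref{eqsys} on $[0,2t]$ with the control \eqref{eqswitch}
satisfies
\begin{equation}\label{eqest}
\Big|u(x_{2t})-u(x_0)-t\,p(x_0)\cdot(a_1+a_2)-\frac{t^2}2h(a_1,a_2)\Big|
\le 2t^2\max_{0\le r\le2t}\|S(x_r)-S\| .
\end{equation}
\end{prop}

\begin{proof}
Take $\tau=2t$ in \eqref{eqid}. The triangle $0<r<s<2t$ has area $2t^2$, so
replacing $S(x_r)$ by $S$ costs at most the right side of \eqref{eqest}. The new
integrand equals $Sa_2\cdot a_2$ and $Sa_1\cdot a_1$ on two triangles of area
$t^2/2$, and $Sa_1\cdot a_2$ on the square $r<t<s$, of area $t^2$. Its integral
is therefore $\frac{t^2}2h(a_1,a_2)$.
\end{proof}

\begin{theorem}\label{thmstla}
Let $\sigma\in C^1$, $u\in C^2$ and $p(\bar x)=0$. Suppose that
$h(a_1,a_2)=-\rho<0$ for some $a_1,a_2\in B$. Then there is $\kappa>0$ such that,
for all small $t>0$ and $\delta=\kappa t^2$, the control \eqref{eqswitch} gives
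\begin{equation}\label{eqreach}
u(x_{2t})\le u(\bar x)-\delta\qquad\text{whenever }|x_0-\bar x|\le\delta .
\end{equation}
In particular ${\bf T}$ is STLA at $\bar x$, and
$T(x)\le2(|x-\bar x|/\kappa)^{1/2}$ near $\bar x$.
\end{theorem}

\begin{proof}
Choose $R>0$ so that $\|S(x)-S\|\le\rho/8$ on $B_{2R}(\bar x)$. Since $\sigma$ is
bounded on this ball, there is $t_0\in(0,\frac12]$ such that all trajectories
starting in $B_R(\bar x)$ exist and stay in $B_{2R}(\bar x)$ up to time $2t_0$.
By \eqref{eqest},
\begin{equation}\label{eqdec}
u(x_{2t})\le u(x_0)+t\,p(x_0)\cdot(a_1+a_2)-\frac{\rho t^2}4
\qquad\text{for } x_0\in B_R(\bar x),\ 0<t\le t_0 .
\end{equation}
Let $L$ be a Lipschitz constant for $u$ and $p$ on $B_R(\bar x)$. If
$|x_0-\bar x|\le\delta\le R$, then $|p(x_0)|\le L\delta$, and the right side of
\eqref{eqdec} is at most $u(\bar x)+2L\delta-\rho t^2/4$. With
$\kappa=\rho/(8L+4)$ and $\delta=\kappa t^2$ this is $u(\bar x)-\delta$. For the
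bound on $T(x)$, with $x\ne\bar x$, take $t=(|x-\bar x|/\kappa)^{1/2}$.
\end{proof}

\begin{rem}
In \cite[Theorem 3.4]{so1} the hypothesis is a differential inequality. It asks
that, for some $f=\sigma a_1$ and $g=\sigma a_2$ with $a_1,a_2\in B$,
\[
D^2u\,(f+g)\cdot(f+g)+\big(D(f+g)\,(f+g)+[f,g]\big)\cdot\nabla u<0
\quad\text{at }\bar x,
\]
where $[f,g]=Dg\,f-Df\,g$. If $f$ and $g$ act as derivations, the left side is
$(f+g)^2u+(fg-gf)u=f^2u+2fgu+g^2u$. Since $fgu(\bar x)=Sa_2\cdot a_1$, it equals
$h(a_2,a_1)$. So the two hypotheses are equivalent.

This also explains why $a_2$ comes first in \eqref{eqswitch}. Proposition 3.3 of
\cite{so1} applies $a_1$ first, and its coefficient should then be $h(a_2,a_1)$.
The attainability statements are not affected, but the order matters in practice;
see Example~\ref{exheis}.
\end{rem}

\begin{rem}
Since $h(-a_1,-a_2)=h(a_1,a_2)$, we may change the sign of both controls,
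depending on $x_0$, so that the term containing $p(x_0)$ in \eqref{eqdec} is
nonpositive. This device comes from \cite[Remark 3.5]{so2}. For $x\notin{\bf T}$
near $\bar x$ it gives $T(x)\le4\big((u(x)-u(\bar x))/\rho\big)^{1/2}$. As $u$ is
locally Lipschitz, $T(x)\le C\operatorname{dist}(x,{\bf T})^{1/2}$ near $\bar x$.
\end{rem}

\section{Analysis of $K$}\label{secK}

Because $S^*-\tp S=S-S^*=S^e$, block multiplication gives
\begin{equation}\label{eqkey}
K\binom{c}{-c}=\binom{S^ec}{S^ec}\qquad\text{for all }c\in\R^m .
\end{equation}
Both parts of the next statement are read from this identity.

\begin{prop}\label{propK}
For any real $m\times m$ matrix $S$ the following hold.
\begin{itemize}
\item[(i)] $K$ is positive semidefinite if and only if $S$ is symmetric and
positive semidefinite.
\item[(ii)] If $(a_1,a_2)$ is an eigenvector of $K$ with eigenvalue
$\lambda\ne0$, then $|a_1|=|a_2|$.
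\end{itemize}
\end{prop}

\begin{proof}
(i) By \eqref{eqkey}, $h(c,-c)=0$ for every $c$. If $h\ge0$, then $(c,-c)$ is a
minimum point of $h$, so $\nabla h(c,-c)=2(S^ec,S^ec)$ vanishes. Hence $S^e=0$.
Moreover $Sc\cdot c=h(c,0)\ge0$. Conversely, if $S$ is symmetric and positive
semidefinite, then $h(a_1,a_2)=S(a_1+a_2)\cdot(a_1+a_2)\ge0$.

(ii) Take $c=a_1+a_2$. By the symmetry of $K$ and \eqref{eqkey},
\[
\lambda\big(|a_1|^2-|a_2|^2\big)=K\binom{a_1}{a_2}\cdot\binom{c}{-c}
=\binom{a_1}{a_2}\cdot\binom{S^ec}{S^ec}=c\cdot S^ec=0 . \qedhere
\]
\end{proof}

We can now prove the main theorem. It contains Theorem 4.2 of \cite{so1}, together
with the description of the minimizing controls in Proposition 4.1 there.

\begin{theorem}\label{thmmain}
Let $\sigma\in C^1$, $u\in C^2$ and $\tp\sigma\,\nabla u(\bar x)=0$. Suppose that
$S(\bar x)$ is not symmetric, or that it is symmetric with a negative eigenvalue.
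Then the least eigenvalue $\lambda$ of $K$ is negative and has an eigenvector
$(a_1,a_2)$ with $|a_1|=|a_2|=1$. For this pair
\[
h(a_1,a_2)=\min_{B\times B}h=2\lambda<0 ,
\]
and the control \eqref{eqswitch}, which has at most one switch, satisfies the
conclusion of Theorem~\ref{thmstla}. In particular ${\bf T}$ is STLA at $\bar x$,
and $T(x)\le C|x-\bar x|^{1/2}$ near $\bar x$. Starting from $\bar x$,
\[
u(x_{2t})=u(\bar x)+\lambda t^2+o(t^2),
\]
and no control of the form \eqref{eqswitch} gives a smaller coefficient of $t^2$.
\end{theorem}

\begin{proof}
We have $\lambda<0$ by Proposition~\ref{propK}(i). By (ii), any eigenvector for
$\lambda$ can be scaled so that $|a_1|=|a_2|=1$. Then $h(a_1,a_2)=2\lambda$,
while $h(b_1,b_2)\ge\lambda(|b_1|^2+|b_2|^2)\ge2\lambda$ on $B\times B$. Now apply
Theorem~\ref{thmstla}. The last assertion follows from \eqref{eqest} with
$x_0=\bar x$.
\end{proof}

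\begin{rem}\label{remexp}
When $S$ is not symmetric, the proof also gives controls without any eigenvalue
computation. Pick $c$ with $w=S^ec\ne0$, and move from $(c,-c)$ against the
gradient of $h$. By \eqref{eqkey},
\[
h(c-\varepsilon w,\,-c-\varepsilon w)
=-4\varepsilon|w|^2+4\varepsilon^2Sw\cdot w<0
\qquad\text{for }0<\varepsilon<1/\|S\| .
\]
After scaling into $B\times B$, this pair can be used in Theorem~\ref{thmstla}.
The trajectory goes out and returns in a slightly different direction. The gain
is linear in the deviation $\varepsilon$, and the possible loss is quadratic.
\end{rem}

\begin{rem}
If $p(\bar x)=0$ and $\nabla u(\bar x)\ne0$, the condition on $S$ is also
necessary for the square root estimate. This is known for smoother data
\cite{bfs,so2}, and it follows from Lemma~\ref{lemid} as well. Let $S$ be
symmetric and positive semidefinite. For any control, the double integral in
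\eqref{eqid}, with $S$ in place of $S(x_r)$, equals $\frac12SA\cdot A\ge0$, where
$A=\int_0^\tau\alpha_s\,ds$. Take $x_0=\bar x+\varepsilon\nabla u(\bar x)$ and
$\tau\le C\sqrt\varepsilon$, with $C$ fixed. Then $p(x_0)=O(\varepsilon)$, and
replacing $S(x_r)$ by $S$ costs $o(\varepsilon)$, uniformly in the control. Hence
$u(x_\tau)-u(\bar x)\ge\varepsilon|\nabla u(\bar x)|^2-o(\varepsilon)>0$ for
small $\varepsilon>0$, and the target is not reached by time
$C\sqrt\varepsilon$.
\end{rem}

\section{Examples}

We revisit two systems from \cite{so1} whose trajectories can be computed
exactly.

\begin{example}
In $\R^2$ let $\sigma=\tp\,(-y,x)$, $u=y-1$ and $\bar x=(0,1)$. Then $p=x$ and
$S(\bar x)=-1$, so $\lambda=-2$, with eigenvector $a_1=a_2=1$. No switch is
needed. From $\bar x$ we get $u(x_{2t})=\cos2t-1=-2t^2+O(t^4)$.
\end{example}

\begin{example}[Heisenberg system]\label{exheis}
In $\R^3$ let $\sigma_1=\tp\,(1,0,y)$, $\sigma_2=\tp\,(0,1,-x)$,
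$u=\frac12(x^2+y^2+z^2)$ and $\bar x=(0,0,1)$. Then $p=(x+yz,\,y-xz)$ and
\[
S(\bar x)=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad
h(a_1,a_2)=|a_1+a_2|^2+2\det(a_1,a_2).
\]
The control \eqref{eqswitch} steers $\bar x$ to
$\big(t(a_1+a_2),\,1+t^2\det(a_1,a_2)\big)$, so $u$ changes by
$\frac{t^2}2h(a_1,a_2)+\frac{t^4}2\det(a_1,a_2)^2$. For unit controls, with angle
$\theta$ from $a_1$ to $a_2$, we have $h=2+2\cos\theta+2\sin\theta$. The minimum
is $2-2\sqrt2\approx-0.83$, attained at $\theta=-3\pi/4$. The same two controls in
the opposite order give $h=2$, and $u$ increases. Remark~\ref{remexp}, with
$c=(1,0)$ and $\varepsilon=\frac12$, gives the unit controls
$a_1=(2,-1)/\sqrt5$ and $a_2=(-2,-1)/\sqrt5$, for which $h=-0.8$.
\end{example}

\section{Conclusions}

For symmetric systems, the second order condition of \cite{so1} follows from two
applications of the chain rule and the identity \eqref{eqkey}. That identity
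expresses the possibility of retracing a trajectory. A drift generally removes
this possibility, and we make no claim about systems with drift, for which we
refer to \cite{so2,so3}.

\begin{thebibliography}{99}

\bibitem{bcd} M. Bardi and I. Capuzzo-Dolcetta, \emph{Optimal Control and
Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser,
Boston, 1997.

\bibitem{bfs} M. Bardi, E. Feleqi and P. Soravia, Regularity of the minimum time
and of viscosity solutions of degenerate eikonal equations via generalized Lie
brackets, arXiv:1907.02399.

\bibitem{fl} M. Fliess, Fonctionnelles causales non lin\'eaires et
ind\'etermin\'ees non commutatives, \emph{Bull. Soc. Math. France} 109 (1981),
3--40.

\bibitem{go} B. S. Goh, Necessary conditions for singular extremals involving
multiple control variables, \emph{SIAM J. Control} 4 (1966), 716--731.

\bibitem{kq} M. Krastanov and M. Quincampoix, Local small time controllability
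and attainability of a set for nonlinear control system, \emph{ESAIM Control
Optim. Calc. Var.} 6 (2001), 499--516.

\bibitem{ma} A. Marigonda, Second order conditions for the controllability of
nonlinear systems with drift, \emph{Commun. Pure Appl. Anal.} 5 (2006), 861--885.

\bibitem{pe} N. N. Petrov, Controllability of autonomous systems,
\emph{Differencial'nye Uravnenija} 4 (1968), 606--617.

\bibitem{so0} P. Soravia, H\"older continuity of the minimum-time function for
$C^1$-manifold targets, \emph{J. Optim. Theory Appl.} 75 (1992), 401--421.

\bibitem{so1} P. Soravia, Some results on second order controllability
conditions, arXiv:1905.09585. Statement numbers refer to the version of May 2019.

\bibitem{so2} P. Soravia, A degenerate elliptic equation for second order
controllability of nonlinear systems, \emph{Minimax Theory Appl.} 5 (2020),
413--437. Statement numbers refer to arXiv:1911.11628.

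\bibitem{so3} P. Soravia, A Hamiltonian approach to small time local
attainability of manifolds for nonlinear control systems, arXiv:2208.13476.

\end{thebibliography}

\end{document}
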